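# HOW THE MODE APPROXIMATION RECOVERS ITS MISSING ENTROPY IN DEFORMABLE TEMPLATE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deformable templates are often estimated by maximizing the likelihood jointly over the template and the hidden deformations. This replaces the posterior in the EM algorithm by its mode and discards an entropy term, and the resulting estimator is known to be inconsistent. We show that at high resolution the noise restores the discarded term. Fix a white noise level and refine the grids on which the template and the deformations are searched. The estimated template then diverges in $L^2$, yet it is consistent in the sense of distributions, together with the deformation covariance. Its diverging part turns each optimal deformation into a draw from the true posterior. If a suitable pattern of random signs is added once to the initial template, the iterations with modes converge in $L^2$, after subtraction of the pattern, to the exact EM iterations. Up to logarithmic factors, one image per pixel is sufficient for consistency, and for translations it is also necessary.

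## 1. Introduction

In the framework of Allassonnière, Amit and Trouvé [1], an image is a randomly deformed template observed in Gaussian noise. The template and the covariance of the deformations are estimated from the marginal likelihood. The EM algorithm for this problem rests on the identity

$$\log q(y|\theta)=\max_\nu\Big[\int \log q(y,\beta|\theta)\,\nu(\beta)\mu(d\beta)-\int\nu(\beta)\log\nu(\beta)\,\mu(d\beta)\Big].$$

The optimal density $\nu$ is the posterior, which is intractable. In [1, Section 4.2] it is replaced by a Dirac mass, and the entropy term, now infinite, is dropped. What remains is a joint maximization over parameters and deformations, close to the method of [11]. An experiment in [1] with a randomly shifted step shows the price: at high noise the estimate overshoots at the edges.

Later work has confirmed this defect. The bias of hard assignment was already known for mixtures [5], and for templates it was studied in [4, 8, 9, 14]. For isometric group actions, [9, Theorem 2.4] determines the norm of the bias to within twice the norm of the template, and shows that it grows linearly with the noise level. Recent results at low signal to noise ratio point the same way [20]. The accepted remedy is to abandon the mode and simulate the posterior [2].

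These results treat the artifact in the template as an error to be measured. But the artifact is also fed back into the matching step. We ask what it does there. Could it stand in for the entropy term that was dropped?

The answer is that at high resolution it does so exactly. Here is the reason, informally. Suppose that $N$ deformations are compared, and that the template contains a fine pattern of norm $a$ whose deformed copies are nearly orthogonal. At unit noise level, this adds nearly independent terms $aG_t-a^2/2$ to the $N$ matching scores, with $G_t$ standard normal. Near their maximum these terms behave like Gumbel variables of scale $a/\sqrt{2\log N}$. The best match is therefore a draw from the posterior at temperature $a/\sqrt{2\log N}$. The pattern contributes about $a\sqrt{2\log N}-a^2/2$ to the criterion. This is largest at $a=\sqrt{2\log N}$, which is temperature one.

Several ingredients of this picture are known. Adding Gumbel variables on purpose, in order to sample by optimization, is the perturb-and-MAP method [12, 16]. The amplification of templates by hard assignment on pure noise is analyzed in [3]. The identity between entropy penalized least squares and maximum likelihood deconvolution appears in [19]. What is new, to our knowledge, is that the unmodified estimator builds such a perturbation and tunes it to the correct temperature. To prove this one must show that no other artifact does better, to within $o(1)$ in a criterion of size $\log N$.

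Section 2 sets up the model. Section 3 states the consistency theorem, Section 4 treats the iterations, and Section 5 shows that the sample size condition is sharp up to logarithms. The proofs are in the appendices.

## 2. The observation model

We use the white noise form of the model of [1] on the torus $D=\mathbb R^d/\mathbb Z^d$. The observations $y_1,\dots,y_n$ are independent copies of

$$y=U_\beta I_*+\sigma\epsilon,\qquad U_\beta I=I\circ\varphi_\beta . \tag{1}$$

Here $I_*\in L^2(D)$ is arbitrary, $\varphi_\beta$ is a random deformation, and $\epsilon$ is an independent standard white noise. The level $\sigma>0$ is fixed and known, and we rescale so that $\sigma=1$.

We write $\|\cdot\|$ for the $L^2$ norm, $H^s$ for the Sobolev spaces, and $S_k$ for the projection on frequencies $|\omega|_\infty\le k$. The variable $\|y\|_{H^{-d}}$ has moments of all orders. The letters $c,C$ denote positive constants which do not depend on the resolution.

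### 2.1. The template model

Divide $D$ into $m^d$ cubic pixels. Templates are searched in the space $V_m$ of functions that are constant on each pixel, and $\Pi$ denotes the projection on $V_m$. All limits are taken as $m\to\infty$. The pixel averages of the noise have variance $m^d$. Thus single pixels become very noisy, while the signal to noise ratio of a whole image stays fixed.

### 2.2. The deformation model

The parameter $\beta$ lies in a compact metric space $B$, which carries a probability measure $\mu$ of full support. The map $\beta\mapsto\varphi_\beta$ is continuous into the $C^\infty$ diffeomorphisms of $D$, and its range contains the identity. No group structure is assumed. The operators $U_\beta$ and their adjoints are uniformly bounded and strongly continuous on each $H^s$. Moreover

$$\|U_\beta I\|^2=\int j_\beta I^2,\qquad j_\beta=|\det d\varphi_\beta^{-1}|\in[c,C].$$

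The law of $\beta$ is $q(\beta|\Gamma_*)\mu(d\beta)$. The parameter $\Gamma_*$ belongs to a compact metric space $\mathcal G$, and the densities $q(\beta|\Gamma)$ are positive and continuous on $B\times\mathcal G$.

Deformations are searched in a finite set $B_m\subset B$ of cardinality $N$. We assume that $N\to\infty$, that $N\le m^C$, and that the uniform law on $B_m$ converges weakly to $\mu$. We also assume that the pixels separate the candidates:

$$\max_{t\ne t'\in B_m}\big|\{x:\ \varphi_t(x)\text{ and }\varphi_{t'}(x)\text{ lie in the same pixel}\}\big|=o(1/\log N). \tag{2}$$

**Example 1 (translations).** Take $B=D$, $\varphi_\beta(x)=x-\beta$, $\mu$ uniform and $q\equiv1$. Let $B_m$ consist of the $N=m^d$ shifts by whole pixels. The sets in (2) are empty. The estimators below depend only on the pixel averages of the data, so this is the periodic version of the example in [1]. Theorems 1 and 2 also cover true shifts drawn from $B_m$. Indeed, by Skorokhod's representation, their proofs are unchanged if the law of the true $\beta$ depends on $m$ and converges weakly.

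**Example 2 (dense deformations).** As in [1], take $\varphi_\beta=\mathrm{id}-z_\beta$ with $z_\beta=\sum_kK_g(\cdot,g_k)\beta(k)$, where $K_g$ is a periodized Gaussian kernel. Let $B$ be a centered cube on which $|dz_\beta|<1$ and $|z_\beta|<1/4$. Let $\mu$ be uniform, and let $q(\cdot|\Gamma)\mu$ be $\mathcal N(0,\Gamma)$ conditioned on $B$. Take for $B_m$ a grid of mesh $m^{-1/2}$. The fields $z_u$ with $|u|=1$ form a compact family of nonzero analytic maps. The usual sublevel set estimate therefore gives $|\{|z_u|\le\delta\}|\le C\delta^c$ uniformly in $u$, and the left side of (2) is $O(m^{-c/2})$.

### 2.3. Parameters and likelihood

For $\theta=(I,\Gamma)$ in $\Theta=L^2\times\mathcal G$, the complete log-likelihood relative to pure noise is

$$\ell_\theta(y,\beta)=\langle y,U_\beta I\rangle-\tfrac12\|U_\beta I\|^2+\log q(\beta|\Gamma).$$

Let $P_\theta$ be the law of $y$ under $\theta$, $P$ the true law, and $P_0$ the law of $\epsilon$. With $K$ the Kullback divergence, the expected marginal log-likelihood is

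$$L(\theta)=E\log\int e^{\ell_\theta(y,\beta)}\mu(d\beta)=L_*-K(P,P_\theta),\qquad L_*=K(P,P_0)<\infty. \tag{3}$$

As in [1], consistency means convergence to the set of maximizers

$$\Theta_*=\{\theta\in\Theta:\ P_\theta=P\}.$$

Every template in $\Theta_*$ is a deformed copy $U_\beta I_*$ of the true one (Lemma 3).

Let $\nu_\theta(d\beta|y)\propto e^{\ell_\theta(y,\beta)}\mu(d\beta)$ be the posterior, and put $Q_\theta(dy,d\beta)=P(dy)\nu_\theta(d\beta|y)$. An *exact EM update* of $\theta$ is a pair $(I^+,\Gamma^+)\in\Theta$ such that

$$\langle j_\theta I^+,\psi\rangle=\int\langle y,U_\beta\psi\rangle\,dQ_\theta\quad(\psi\in L^2),\qquad \Gamma^+\in\operatorname*{argmax}_{\Gamma'}\int\log q(\beta|\Gamma')\,dQ_\theta, \tag{4}$$

where $j_\theta=\int j_\beta\,dQ_\theta$. Lemma 3 shows that $I^+$ is well defined.

### 2.4. The approximation with modes

For $I\in V_m$ and $\beta_1^n\in B_m^n$ set

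$$J(\theta,\beta_1^n)=\frac1n\sum_i\ell_\theta(y_i,\beta_i),\qquad F_m(\theta)=\max_{\beta_1^n}J(\theta,\beta_1^n).$$

Any maximizing $\beta_i$ are called *modes* for $\theta$. The algorithm with modes alternates the maximizations of $J$ in $\beta_1^n$ and in $\theta$. We put no prior on $\theta$.

Given $\beta_1^n$, put $\bar j=\frac1n\sum_i j_{\beta_i}$. The best template $I'\in V_m$ solves

$$\langle\bar jI',\psi\rangle=\frac1n\sum_i\langle y_i,U_{\beta_i}\psi\rangle\qquad(\psi\in V_m), \tag{5}$$

and for every $I\in V_m$,

$$J(I',\Gamma,\beta_1^n)-J(I,\Gamma,\beta_1^n)=\tfrac12\int\bar j\,(I'-I)^2. \tag{6}$$

## 3. Estimation

With $\gamma$ denoting Euler's constant, put

$$a_N=\sqrt{2\log N},\qquad c_N=\log N-\tfrac12\log(4\pi\log N)+\gamma .$$

In this section and the next we assume that $n=n_m$ satisfies

$$\frac{n}{m^d\log^2m}\to\infty. \tag{7}$$

The value $n=\infty$, with averages replaced by expectations, is allowed.

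Let $\mathcal C$ be the class of functions $\chi(y,\beta)$ which, for some $k$, are continuous functions of $(S_ky,\beta)$ and are Lipschitz in $S_ky$ uniformly in $\beta$. We say that deformations $\beta_1^n$ *sample the posterior of $\theta$* if

$$\frac1n\sum_i\chi(y_i,\beta_i)\to\int\chi\,dQ_\theta\qquad\text{for all }\chi\in\mathcal C.$$

This is the limit one would get by drawing each $\beta_i$ from $\nu_\theta(\cdot|y_i)$.

**Theorem 1 (Consistency of joint maximization).** *Assume (7). Let $\hat\theta=(\hat I,\hat\Gamma)$ and $\hat\beta_1^n$ maximize $J$. Then almost surely:*

1. *We have $\max J=c_N+L_*+o(1)$, and*
$$\frac1n\sum_i\|U_{\hat\beta_i}\hat I\|^2=2\log N-\log\log N+O(1).$$
*In particular $\|\hat I\|\to\infty$.*
2. *The sequence $\hat\theta$ is relatively compact in $H^{-d-2}\times\mathcal G$, and all its limit points lie in $\Theta_*$.*
3. *Along any subsequence on which $\hat\theta\to\theta$, the optimal deformations $\hat\beta_1^n$ sample the posterior of $\theta$.*

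The proof is in Appendix B. Since $P_\theta=P$ in part 3, the empirical law of the optimal deformations converges to $q(\cdot|\Gamma)\mu$. Their empirical covariance, whose use is criticized in [1, Section 4.3], therefore has the correct limit in this regime.

**Corollary 1 (Smoothing afterwards).** *If $k_m\to\infty$ slowly enough, the distance from $(S_{k_m}\hat I,\hat\Gamma)$ to $\Theta_*$ in $L^2\times\mathcal G$ tends to zero in probability. In Example 1,*

$$\min_\tau\|S_{k_m}\hat I-I_*(\cdot-\tau)\|\to0,$$

*although*

$$\|\hat I\|^2=2\log N-\log(4\pi\log N)+2\gamma+2K(P,P_0)+o(1).$$

*Proof.* Let $\delta_m\to0$ be the distance from $\hat\theta$ to $\Theta_*$ in $H^{-d-2}\times\mathcal G$. After applying $S_k$, the distance in $L^2\times\mathcal G$ is at most

$$Ck^{d+2}\delta_m+\sup_\beta\|(1-S_k)U_\beta I_*\|.$$

The last term tends to zero as $k\to\infty$, by compactness. In Example 1, equation (5) with $\psi=\hat I$ gives $\max J=\frac12\|\hat I\|^2$. □

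The order of the two operations matters. In Example 1 with $d=1$ and $n=\infty$, let $I_*$ be a sinusoid of frequency one and norm $A$. If the search is restricted beforehand to discretized sinusoids of that frequency, alignment simply matches phases. The norm of the estimate then tends to $E|(A,0)+G|>A$, with $G$ standard normal in $\mathbb R^2$. So the estimator that is told the correct frequency is inconsistent, while the one that is allowed to overfit and is then projected is consistent.

## 4. Estimation with the iterative algorithm

Theorem 1 concerns a global maximum. Its proof exhibits a nearly optimal artifact, and we can give this artifact to the algorithm at the start. Let $v\in V_m$ take independent uniform values $\pm1$ on the pixels, independently of the data.

**Theorem 2 (The iterations with modes follow EM).** *Assume (7) and let $\theta_0=(I_0,\Gamma_0)\in\Theta$. Let $(I_{m,l},\Gamma_{m,l})_{l\ge0}$ be the iterates of the algorithm with modes, started from $(\Pi I_0+a_Nv,\Gamma_0)$. Almost surely, every subsequence of resolutions has a further subsequence along which, for every $l$,*

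$$(I_{m,l}-a_Nv,\ \Gamma_{m,l})\to\theta_l\qquad\text{in }L^2\times\mathcal G,$$

*where $\theta_{l+1}$ is an exact EM update of $\theta_l$. The modes computed at step $l$ sample the posterior of $\theta_l$.*

The proof is in Appendix B. If the maximizer $\Gamma^+$ in (4) is always unique, no subsequence is needed. This holds in Example 1. By strict concavity it also holds in Example 2, when the inverse covariances range over a convex set.

The pattern is drawn only once. The algorithm is unchanged, and it maintains the pattern by itself. In the original units the pattern has amplitude $\sigma\sqrt{2\log N}$, far below the pixel noise $\sigma m^{d/2}$.

The pattern cannot be omitted. In the sinusoidal example, the iterates started from $\Pi I_*$ remain sinusoids and acquire the bias computed above, whereas $I_*$ is a fixed point of EM.

## 5. Small samples

Condition (7) asks for slightly more images than pixels. With slightly fewer, the template is lost entirely.

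**Theorem 3 (Collapse).** *In Example 1, suppose that $n\to\infty$ and $n\log^2m/m^d\to0$. Then, for every $I_*\in L^2$, the Fourier coefficient of $\hat I$ at each fixed frequency $\omega\ne0$ tends to zero in probability.*

The proof is in Appendix C. A failure of hard assignment in high dimension is also studied in [13], for the iterations of the $k$-means algorithm. Here it is the global optimum that fails.

## 6. Discussion

In the regime studied here, the error of joint maximization diverges in norm but leaves no trace at any fixed scale. The same error converts the maximum over deformations into the integral that defines the likelihood. This is compatible with the inconsistency theorems of [8, 9], which keep the ambient space fixed and measure the error in its norm.

The results have limits. They are asymptotic, and we give neither a rate nor a rule for choosing $k_m$. Gaussian extremes converge at logarithmic speed, so the accuracy at practical resolutions needs a numerical study, which we have not made. We determine the energy and the effect of the artifact, but not its shape near an edge. Finally, the deformations are searched on a finite set satisfying (2). A continuous search may weight regions of $B$ by their effective number of distinct candidates, and our theorems do not cover it.

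## Appendix A. Maxima of Gaussian vectors

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. We need a one-sided version of Šidák's inequality. For equal thresholds a sharp comparison was proved by Mulgund [15], who also notes that it fails for unequal thresholds. The next lemma is an asymptotic substitute. The reduction to one dimension is in the spirit of Szarek and Werner [21]. Centering by an exponential tilt is used in [15], following work of Milman, Nakamura and Tsuji.

**Lemma 1.** *There are a constant $h_0$ and a function $\kappa$, with $\kappa(h)\to0$ as $h\to\infty$, such that for any jointly Gaussian standard variables $G_1,\dots,G_N$ and any $h_t\ge h_0$,*

$$\Pr(G_t\le h_t\text{ for all }t)\ge\prod_t\pi(h_t),\qquad \pi(h)=1-(1+\kappa(h))\bar\Phi(h).$$

*Proof. Step 1.* Let $X$ be centered, with density $\psi\Phi'$ for some log-concave $\psi$. We claim that, for a suitable $\kappa$ not depending on $\psi$,

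$$E(e^{sX};X\le h)\ge\pi(h)\qquad\text{for all }s\in\mathbb R. \tag{8}$$

If $X\le h$ almost surely, this follows from Jensen's inequality. Otherwise we use Caffarelli's theorem [6], which gives $X=T(G)$ with $G$ standard normal and $T$ increasing and 1-Lipschitz. Define $x$ by $T(x)=h$. Then

$$h=E(T(x)-T(G))\le E(x-G)^+=x+E(G-x)^+ .$$

Since $E(x-G)^+\le x^++1$, we have $x\ge h-1$. Hence $x\ge h-\Phi'(h-1)$, and

$$p:=\Pr(X>h)=\bar\Phi(x)\le(1+o(1))\bar\Phi(h).$$

Put $A=E(X;X>h)$ and $A'=E((X^+)^2;X\le h)$. The Lipschitz property gives

$$A\le(h+1)p,\qquad A'\ge(h-1)^2\big(\bar\Phi(x-1)-\bar\Phi(x)\big).$$

Thus $A^2/A'=o(p)$ as $h\to\infty$, uniformly in $\psi$.

For $s\le0$, the inequality $e^u\ge1+u$ bounds the left side of (8) below by $1-p-sA\ge1-p$. For $s>0$, the inequality $e^u\ge1+u+(u^+)^2/2$ bounds it below by

$$1-p-sA+s^2A'/2\ \ge\ 1-p-A^2/(2A').$$

This proves (8).

*Step 2.* Let $W$ be standard normal in $\mathbb R^N$. For a convex neighborhood $\Omega$ of the origin put

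$$b(\Omega)=\inf_{s\in\mathbb R^N}E(e^{s\cdot W};W\in\Omega).$$

Then $b(\mathbb R^N)=1$ and $b(\Omega)\le\Pr(W\in\Omega)$. By induction and rotation invariance, it suffices to prove that $b(\Omega\cap\{w_1\le h\})\ge\pi(h)b(\Omega)$.

Fix $s=(s_1,s')$ and write $W=(W_1,W')$. The function $\psi(x)=E(e^{s'\cdot W'};(x,W')\in\Omega)$ is bounded and positive near $0$. It is log-concave, since marginals of log-concave functions are log-concave [18]. The function $r\mapsto E\,e^{rW_1}\psi(W_1)$ attains its minimum $Z\ge b(\Omega)$ at some $r_0$. A variable $X$ with density $Z^{-1}e^{r_0x}\psi(x)\Phi'(x)$ is then centered. By (8),

$$E(e^{s\cdot W};W\in\Omega,\ W_1\le h)=Z\,E(e^{(s_1-r_0)X};X\le h)\ge b(\Omega)\pi(h).\qquad\square$$

For $z\in\mathbb R^N$ write $\lambda(z)=\log\big(N^{-1}\sum_te^{z_t}\big)$.

**Lemma 2.** *There is a finite function $\eta$ on $[0,\infty)$, with $\eta(r)\to0$ as $r\to0$, such that the following hold for each $M$ and $r$ as $N\to\infty$, uniformly over $|z|_\infty\le M$.*

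1. *If the $G_t$ are independent standard normal variables, then*
$$E\max_t\big(a_NG_t-a_N^2/2+z_t\big)=c_N+\lambda(z)+o(1).$$
2. *Uniformly over all $w_1,\dots,w_N\in L^2$ and all $\|\xi\|\le r$,*
$$E\max_t\big(\langle\xi+\epsilon,w_t\rangle-\|w_t\|^2/2+z_t\big)\le c_N+\lambda(z)+\eta(r)+o(1).$$

*Proof.* Put $b=c_N-\gamma+\lambda(z)$. Let $\mathsf G$ have the Gumbel distribution function $\exp(-e^{-x})$, so that $E\mathsf G=\gamma$.

(1) By Mills' ratio, for fixed $x$,

$$\Pr(a_NG_t-a_N^2/2+z_t>b+x)=(1+o(1))\,N^{-1}e^{z_t-\lambda(z)-x}.$$

The maximum minus $b$ therefore converges in law to $\mathsf G$. It differs by at most $2M$ from its value for $z=0$, and normalized maxima of independent normal variables are uniformly integrable [17]. So the expectations converge.

(2) First take $\xi=0$, and let $Z$ be the maximum minus $b$. Write $\langle\epsilon,w_t\rangle=\|w_t\|G_t$ with jointly Gaussian standard $G_t$. Since $ah-a^2/2\le h^2/2$, we have $Z\le x$ whenever

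$$G_t\le h_t:=\sqrt{2(b+x-z_t)}\qquad\text{for all }t.$$

Mills' ratio gives $\sum_t\bar\Phi(h_t)\to e^{-x}$. For large $N$ it also bounds this sum by $2e^{-x}$, for all $x\ge0$. Lemma 1 and the union bound yield

$$\Pr(Z>x)\le\Pr(\mathsf G>x)+o(1),\qquad \Pr(Z>x)\le2e^{-x}\quad(x\ge0).$$

Fix $A>0$ and let $Z_A=\max(Z,-A)$. It follows that

$$EZ_A\le\gamma+E(\mathsf G+A)^-+o(1),\qquad EZ_A^2\le A^2+4.$$

The density of $\xi+\epsilon$ with respect to $\epsilon$ has variance $e^{\|\xi\|^2}-1$. By Cauchy–Schwarz, the claim holds with

$$\eta(r)=\inf_{A>0}\Big\{E(\mathsf G+A)^-+\sqrt{(e^{r^2}-1)(A^2+4)}\Big\}.\qquad\square$$

## Appendix B. Proofs of Theorems 1 and 2

Lemmas 3 to 5 are preliminary. Lemmas 6 and 7 compare $F_m-c_N$ with the likelihood from above and from below. Lemma 8 shows that equality forces the modes to sample the posterior.

For $\theta=(I,\Gamma)\in H^{-d-2}\times\mathcal G$, define $\ell_\theta^k$ by replacing $U_\beta I$ with $S_kU_\beta I$ in $\ell_\theta$. Put $L_k(\theta)=E\log\int e^{\ell^k_\theta}d\mu$. The law $P_\theta$ still makes sense, and we define $L(\theta)=L_*-K(P,P_\theta)\in[-\infty,L_*]$.

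**Lemma 3.**

1. *For $\theta\in H^{-d-2}\times\mathcal G$ we have $L_k(\theta)\to L(\theta)$. If $L(\theta)=L_*$, then $I=U_\beta I_*$ for some $\beta$, and $\theta\in\Theta_*$.*
2. *The function $L$ is continuous on $\Theta$. For $\theta\in\Theta$ we have $\ell^k_\theta\to\ell_\theta$ in $L^2(P_0\otimes\mu)$, and $Q_\theta$ has a density in that space. For bounded $\chi$,*
$$E\log\int e^{\ell^k_\theta+\chi}d\mu\to L(\theta)+E\log\int e^\chi\,\nu_\theta(d\beta|y).$$

*Proof.* (1) We have $L_k(\theta)=K(P^k,P_0^k)-K(P^k,P_\theta^k)$, where the superscript denotes the law of $S_ky$. Both divergences increase to their values for the full laws.

If $P_\theta=P$, divide the characteristic functions by that of the noise. This shows that $U_\beta I$ and $U_\beta I_*$ have the same law under their respective priors. The supports $\{U_\beta I:\beta\in B\}$ and $\{U_\beta I_*:\beta\in B\}$ therefore coincide, and the first contains $I$.

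(2) Under $P_0$, for each $\beta$, the variables $\ell_\theta^k$ are Gaussian with uniformly bounded means and variances. Also $S_kU_\beta I\to U_\beta I$ in $L^2$, uniformly in $\beta$. Hence $\ell^k_\theta$ and $e^{\pm\ell_\theta^k}$ converge in every $L^p(P_0\otimes\mu)$, $p<\infty$, to limits which depend continuously on $\theta$. This also provides a jointly measurable version of $\ell_\theta$.

By Jensen's inequality, $p_\theta=\int e^{\ell_\theta}d\mu=dP_\theta/dP_0$ and $1/p_\theta$ have all moments, locally uniformly in $\theta$. The same holds for the projected versions, uniformly in $k$. The density of $Q_\theta$ is $(dP/dP_0)\,e^{\ell_\theta}/p_\theta$. All the claims now follow from Hölder's inequality and the bound $|\log u-\log u'|\le|u-u'|(1/u+1/u')$. □

In particular, $\psi\mapsto\int\langle y,U_\beta\psi\rangle dQ_\theta$ is a bounded linear form on $L^2$, so (4) defines $I^+$.

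For $\chi\in\mathcal C$ put

$$F_m^\chi(\theta)=\frac1n\sum_i\max_{t\in B_m}(\ell_\theta+\chi)(y_i,t),\qquad \bar F_m^\chi(\theta)=E\max_{t\in B_m}(\ell_\theta+\chi)(y,t).$$

**Lemma 4.** *Under (7), the following hold almost surely.*

1. *For large $m$, $\frac1n\sum_i\|y_i\|_{H^{-d}}^2\le C$.*
2. *For every $R$ and every $\chi\in\mathcal C$, we have $F_m^\chi-\bar F_m^\chi\to0$ uniformly over $\Gamma\in\mathcal G$ and $I\in V_m$ with $\|I\|\le Ra_N$.*
3. *For large $m$ and every $\beta_1^n\in B_m^n$, the solution of (5) satisfies $\|I'\|\le Ca_N$ and $\|I'\|_{H^{-d-1}}\le C$. Moreover,*
$$\Big|\langle\bar jI',\psi\rangle-\frac1n\sum_i\langle y_i,U_{\beta_i}\psi\rangle\Big|\le\frac{Ca_N}m\|\psi\|_{H^{d+1}}\qquad(\psi\in H^{d+1}). \tag{9}$$

*Proof.* (1) Since $n\ge m$ for large $m$, this follows from a fourth moment bound and the Borel–Cantelli lemma.

(2) Fix $\chi$ and an integer $R$. Each summand of $F_m^\chi(\theta)$ is $Ca_N$-Lipschitz under $L^2$ translations of $y$, and the signal in (1) is bounded in $L^2$. Gaussian concentration therefore gives

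$$\Pr\big(|F_m^\chi(\theta)-\bar F_m^\chi(\theta)|>\delta\big)\le2\exp(-cn\delta^2/\log N).$$

As a function of $I$, $F_m^\chi$ has Lipschitz constant at most $\frac1n\sum_{i,t}\|\Pi U_t^*y_i\|+Ca_N$. This has polynomially bounded mean, so it is almost surely at most $m^C$ for large $m$. It therefore suffices to consider a net of $\exp(Cm^d\log m)$ templates and a fixed finite net in $\mathcal G$. By (7), the union bound is summable in $m$.

For each $k$, the corresponding part of $\mathcal C$ is separable in the norm $\sup|\chi|/(1+\|S_ky\|^2)$. By part 1, $F_m^\chi$ and $\bar F_m^\chi$ are uniformly Lipschitz in $\chi$ for this norm. So one null set serves for all $\chi$.

(3) The space $W_m=V_m+S_mL^2$ has dimension $O(m^d)$. On its unit ball, $\frac1n\sum_i\max_t\langle y_i,U_t\psi\rangle$ has mean at most $Ca_N$. The same net argument shows that it is uniformly close to its mean. Write $Y(\psi)=\frac1n\sum_i\langle y_i,U_{\beta_i}\psi\rangle$. With part 1 we obtain

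$$|Y(\psi)|\le Ca_N\|\psi\|\ \text{ on }W_m,\qquad |Y(\psi)|\le C\|\psi\|_{H^d}\ \text{ on }H^d.$$

Taking $\psi=I'$ in (5) gives $\|I'\|\le Ca_N$. Again by (5),

$$\langle\bar jI',\psi\rangle-Y(\psi)=\langle\bar jI',\psi-\Pi\psi\rangle+Y(\Pi\psi-S_m\psi)+Y(S_m\psi-\psi).$$

Both $\|\psi-\Pi\psi\|$ and $\|\psi-S_m\psi\|_{H^d}$ are at most $Cm^{-1}\|\psi\|_{H^{d+1}}$, which proves (9). Thus $\bar jI'$ is bounded in $H^{-d-1}$. So is $I'$, because $1/\bar j$ is bounded in $C^{d+1}$. □

Since $v^2\equiv1$, we have $\|U_tv\|=1$ for every $t$. This is why the deformations need not preserve volume.

**Lemma 5.** *There is a sequence $\rho=o(1/\log N)$ such that almost surely, for large $m$,*

$$\|v\|_{H^{-d}}\le\rho,\qquad E_\beta\max_t|\langle U_\beta I_*,U_tv\rangle|\le\rho,\qquad\max_{t\ne t'}\langle U_tv,U_{t'}v\rangle\le\rho .$$

*Here $E_\beta$ averages over the true deformation only.*

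*Proof.* For $\psi\in L^2$, $\langle v,\psi\rangle$ is a Rademacher sum of variance at most $m^{-d}\|\psi\|^2$. By the Khintchine and Minkowski inequalities, the first two quantities have $L^p$ norm at most $C_pN^{1/p}m^{-d/2}$.

For the third, write $\langle U_tv,U_{t'}v\rangle=\sum_{s,s'}A_{ss'}v(s)v(s')$, where $s,s'$ are pixels and $A_{ss'}=|\varphi_t^{-1}(s)\cap\varphi_{t'}^{-1}(s')|$. The diagonal part is bounded by (2). The rest is a centered Rademacher polynomial of degree two. Its variance is at most $2\sum A_{ss'}^2\le Cm^{-d}$, because $\sum A_{ss'}=1$ and $A_{ss'}\le Cm^{-d}$. By hypercontractivity, its maximum over $t,t'$ has $L^p$ norm at most $C_pN^{2/p}m^{-d/2}$.

Take $p$ large. By Markov's inequality and Borel–Cantelli, all three random terms are eventually at most $m^{-1/4}$. □

From now on we fix an outcome for which Lemmas 4 and 5 hold. Expectations refer to a new observation $y$. The remaining lemmas apply equally along subsequences.

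**Lemma 6 (Upper bound).** *Let $\theta_m=(I_m,\Gamma_m)\in V_m\times\mathcal G$ satisfy $\|I_m\|=O(a_N)$ and $\theta_m\to\theta$ in $H^{-d-2}\times\mathcal G$. If $\chi\in\mathcal C$ depends on $y$ only through $S_ky$, then*

$$\limsup_m\big(F_m^\chi(\theta_m)-c_N\big)\le E\log\int e^{\ell^k_\theta+\chi}d\mu+\eta_k, \tag{10}$$

*where $\eta_k\to0$ does not depend on $\chi$. In particular, $\limsup_m(F_m(\theta_m)-c_N)\le L(\theta)$.*

*Proof.* By Lemma 4 we may work with $\bar F_m^\chi$. Decompose

$$(\ell_{\theta_m}+\chi)(y,t)=z_t+\langle\xi+\epsilon,w_t\rangle-\|w_t\|^2/2,$$

where

$$z_t=(\ell^k_{\theta_m}+\chi)(y,t),\qquad w_t=(1-S_k)U_tI_m,\qquad\xi=(1-S_k)U_\beta I_* .$$

Condition on $(\beta,S_k\epsilon)$. This fixes $z$ and $\xi$, and leaves the joint law of the $\langle\epsilon,w_t\rangle$ unchanged.

We have $S_kU_tI_m\to S_kU_tI$ uniformly in $t\in B$. Hence $|z|_\infty\le C(1+\|S_ky\|)$ and $\lambda(z)\to\log\int e^{\ell^k_\theta+\chi}d\mu$. Lemma 2(2) now gives the conditional form of (10), with

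$$\eta_k=\eta\Big(\sup_\beta\|(1-S_k)U_\beta I_*\|\Big).$$

The same lemma with $z=0$ bounds the conditional expectation by $c_N+|z|_\infty+C$. Fatou's lemma therefore gives (10). For the last assertion take $\chi=0$, let $k\to\infty$, and use Lemma 3(1). □

Maximizers of $F_m$ solve (5). By Lemma 4(3) they are relatively compact in $H^{-d-2}\times\mathcal G$, and Lemma 6 applies along their convergent subsequences. Thus

$$\max F_m\le c_N+L_*+o(1). \tag{11}$$

**Lemma 7 (The pattern attains the bound).** *Let $\theta_m=(I_m,\Gamma_m)\in V_m\times\mathcal G$ satisfy $(I_m-a_Nv,\Gamma_m)\to\theta=(I,\Gamma)$ in $L^2\times\mathcal G$. Then $F_m(\theta_m)-c_N\to L(\theta)$.*

*Proof.* Write $a=a_N$. Since $av\to0$ in $H^{-d}$, Lemma 6 gives the upper bound. For the lower bound we may take $\Gamma_m=\Gamma$, by uniform continuity of $\log q$.

*Case 1: $I$ is smooth and $I_m=\Pi I+av$.* We work with $\bar F_m$. Replacing $\Pi I$ by $I$ changes it by $O(a/m)$. By Lemma 5, $|\langle U_tI,U_{t'}v\rangle|\le C\rho$ for all $t,t'$. The cross terms $a\langle U_tI,U_tv\rangle$ and $a\langle U_\beta I_*,U_tv\rangle$ therefore contribute $o(1)$, and

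$$\bar F_m(\theta_m)=E\max_t\big(\ell_\theta(y,t)+a\langle\epsilon,U_tv\rangle-a^2/2\big)+o(1).$$

For $t\ne t'$, the same estimates give

$$\|(U_t-U_{t'})(I+av)\|^2\ge\|(U_t-U_{t'})I\|^2+2a'^2,\qquad a'=a\sqrt{1-C\rho}.$$

The Sudakov–Fernique inequality [7] states that, of two Gaussian vectors with equal means, the one with larger increment variances has the larger expected maximum. Apply it given $\beta$. It lets us replace $a\langle\epsilon,U_tv\rangle$ by $a'G_t$ in a lower bound, where the $G_t$ are independent standard normal variables, independent of $y$. Replacing $a'$ by $a$ then costs $O(a^2\rho)=o(1)$.

The function $\ell_\theta(y,\cdot)$ is continuous and bounded by $C(1+\|y\|_{H^{-d}})$. Lemma 2(1), applied given $y$, and dominated convergence show that the resulting lower bound is $c_N+L(\theta)+o(1)$.

*Case 2: the general case.* Choose a smooth $\tilde I$ with $\|\tilde I-I\|<\delta$, and put $\tilde I_m=\Pi\tilde I+av$. Let $\beta_1^n$ be modes for $(\tilde I_m,\Gamma)$, and let $I'$ solve (5). By (6), (11) and Case 1,

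$$c\|I'-\tilde I_m\|^2\le L_*-L(\tilde I,\Gamma)+o(1)\le C,$$

where $C$ is uniform for small $\delta$. For large $m$ we also have $\|I_m-\tilde I_m\|\le\delta$. Applying (6) to both $I_m$ and $\tilde I_m$ gives

$$F_m(I_m,\Gamma)\ge J(I_m,\Gamma,\beta_1^n)\ge F_m(\tilde I_m,\Gamma)-C\delta .$$

Let $m\to\infty$ and then $\delta\to0$, using the continuity of $L$. □

**Lemma 8.** *In the setting of Lemma 6, suppose that $\theta\in\Theta$ and $F_m(\theta_m)-c_N\to L(\theta)$. Then any modes $\beta_1^n$ for $\theta_m$ sample the posterior of $\theta$. The averages also converge for $\chi=\langle y,U_\beta\psi\rangle$ with $\psi$ smooth.*

*Proof.* Let $\chi\in\mathcal C$ be bounded and let $u\in\mathbb R$. By definition of the modes,

$$\frac un\sum_i\chi(y_i,\beta_i)\le F_m^{u\chi}(\theta_m)-F_m(\theta_m).$$

Apply (10), let $k\to\infty$, and use Lemma 3(2). The upper limit of the right side is at most

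$$E\log\int e^{u\chi}\,\nu_\theta(d\beta|y)\le u\int\chi\,dQ_\theta+\tfrac12u^2\|\chi\|_\infty^2,$$

where the last step is Hoeffding's lemma. Divide by $|u|$ and let $u\to0$ from each side. This proves convergence for bounded $\chi$.

Lemma 4(1) extends it to all of $\mathcal C$ by truncation. It also gives the last assertion, since $|\langle y,(1-S_k)U_\beta\psi\rangle|\le Ck^{-1}\|y\|_{H^{-d}}$. □

*Proof of Theorem 1.* Relative compactness was noted before (11). Lemma 7, applied to $(\Pi I_*+a_Nv,\Gamma_*)$, gives $\max J\ge c_N+L_*-o(1)$. With (11), this proves the expansion of $\max J$.

If $\hat\theta\to\theta$ along a subsequence, Lemma 6 gives $L(\theta)\ge L_*$. Hence $\theta\in\Theta_*$ by Lemma 3(1), and Lemma 8 gives part 3. Finally, (5) with $\psi=\hat I$ shows that

$$\max J=\frac1{2n}\sum_i\|U_{\hat\beta_i}\hat I\|^2+\frac1n\sum_i\log q(\hat\beta_i|\hat\Gamma).$$

The last term is bounded, which completes part 1. □

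*Proof of Theorem 2.* By induction and a diagonal argument, it suffices to treat one step. Suppose that the current iterate $\theta_m=(I_m,\Gamma_m)$ satisfies $(I_m-a_Nv,\Gamma_m)\to\theta=(I,\Gamma)$ in $L^2\times\mathcal G$. Let $\beta_1^n$ be its modes and $(I'_m,\Gamma'_m)$ the next iterate.

By Lemmas 7 and 8, the modes sample the posterior of $\theta$. Therefore

$$\frac1n\sum_i\log q(\beta_i|\cdot)\to\int\log q(\beta|\cdot)\,dQ_\theta$$

uniformly on $\mathcal G$, and every limit point of $\Gamma_m'$ is a maximizer in (4). Also $\bar j\to j_\theta$ in $C^\infty$. By (9) and Lemma 8, $\langle\bar jI'_m,\psi\rangle\to\langle j_\theta I^+,\psi\rangle$ for smooth $\psi$. Since $I'_m$ is bounded in $H^{-d-1}$, it follows that $I_m'\to I^+$ in $H^{-d-2}$.

Thus $\Delta_m=I'_m-I_m$ tends to $\Delta=I^+-I$ in $H^{-d-2}$. It remains to show that this convergence holds in $L^2$.

Put $\theta'_m=(I'_m,\Gamma_m)$, $\theta'=(I^+,\Gamma)$ and $\chi=\ell^k_\theta-\ell^k_{\theta'}\in\mathcal C$. Applying (10) to $\theta'_m$ gives

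$$J(\theta'_m,\beta_1^n)+\frac1n\sum_i\chi(y_i,\beta_i)\le F_m^\chi(\theta_m')\le c_N+L_k(\theta)+\eta_k+o(1).$$

On the other hand, (6) and Lemma 7 give

$$J(\theta_m',\beta_1^n)=c_N+L(\theta)+\tfrac12\int\bar j\,\Delta_m^2+o(1).$$

Let $m\to\infty$ using Lemma 8, and then $k\to\infty$ using Lemma 3. We obtain

$$\limsup_m\ \tfrac12\int\bar j\,\Delta_m^2\le\int(\ell_{\theta'}-\ell_\theta)\,dQ_\theta=\tfrac12\int j_\theta\,\Delta^2,$$

where the equality follows from (4). So $\Delta_m$ is bounded in $L^2$ and converges weakly to $\Delta$. The upper limit of its norm in $L^2(j_\theta\,dx)$ is at most the norm of $\Delta$. The convergence is therefore strong, and $I_m'-a_Nv\to I^+$ in $L^2$. □

## Appendix C. Proof of Theorem 3

We show that the noise alone leaves only $e^{o(n)}$ essentially different candidate alignments, which is too few to fit the signal. The candidates are counted by perturbing the noise with an independent copy, a device familiar from the study of multiple peaks of Gaussian fields [10].

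*Step 1: reduction to the noise.* Identify $V_m$ isometrically with $\mathbb R^N$. Write $\Pi y_i=s_i+\epsilon_i$, where $\|s_i\|\le\|I_*\|$ and $\epsilon_i$ is standard normal. For $\mathbf t\in B_m^n$ put

$$X(\mathbf t)=n^{-1/2}\sum_iU_{t_i}^{-1}(s_i+\epsilon_i).$$

The optimal alignment $\hat{\mathbf t}$ maximizes $\|X(\mathbf t)\|^2$, and $\hat I=n^{-1/2}X(\hat{\mathbf t})$.

Let $e_\omega(x)=e^{2\pi\mathrm i\,\omega\cdot x}$. For large $m$, the real and imaginary parts of $\Pi e_\omega$ span a shift invariant plane. Let $\epsilon_i'$ be the projection of $\epsilon_i$ on its orthogonal complement, and put

$$G(\mathbf t)=n^{-1/2}\sum_iU_{t_i}^{-1}\epsilon_i' .$$

Expanding the square gives, for all $\mathbf t$,

$$\big|\|X(\mathbf t)\|^2-\|G(\mathbf t)\|^2\big|\le n\|I_*\|^2+\sum_i\|\epsilon_i-\epsilon_i'\|^2+\frac2n\sum_{i,i'}\max_{u\in B_m}|\langle\epsilon_i,U_us_{i'}\rangle| .$$

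The right side has mean at most $Cn\sqrt{\log N}$. Put $\kappa=n\log^2N/N\to0$ and $x=\kappa^{-1/4}n\sqrt{\log N}$. With probability tending to one, $\hat{\mathbf t}$ belongs to

$$\mathcal T=\{\mathbf t:\ \|G(\mathbf t)\|^2\ge\max\|G\|^2-x\}.$$

This set depends only on the $\epsilon_i'$.

*Step 2: $\mathcal T$ is small.* Let

$$A=\max_{\mathbf t,u}\big|\langle G(\mathbf t),U_uG(\mathbf t)\rangle-N1_{u=0}\big|.$$

Each inner product is a Gaussian quadratic form with operator norm at most one and trace $N1_{u=0}+O(1)$. Bernstein's inequality and a union bound over $N^{n+1}$ terms give $EA\le Cw$, where $w=\sqrt{Nn\log N}=o(N)$.

Let $\tilde G$ be an independent copy of the process $G$. For $0<h<1$, the process $\sqrt{1-h}\,G+\sqrt h\,\tilde G$ has the law of $G$. Restricting the maximum of its squared norm to $\mathcal T$ gives

$$E\max\|G\|^2\ge(1-h)\big(E\max\|G\|^2-x\big)+2\sqrt{h(1-h)}\,E\max_{\mathcal T}\langle G,\tilde G\rangle+h(N-Cw).$$

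Use $E\max\|G\|^2\le N+Cw$ and take $h=x/w$, which tends to zero. Since $xw=\kappa^{1/4}nN$, we get

$$E\max_{\mathcal T}\langle G,\tilde G\rangle\le C\sqrt{xw}=o(\sqrt{nN}). \tag{12}$$

Given the $\epsilon'_i$, the process $\langle G(\mathbf t),\tilde G(\mathbf t)\rangle$ is centered Gaussian, with increment variances

$$\frac1n\sum_i\|U_{t_i-t_i'}G(\mathbf t)-G(\mathbf t')\|^2 .$$

The event $A\le N/4$ has probability tending to one. On it, distinct shifts of $G(\mathbf t)$ are at distance at least $\sqrt N$ from each other. At most one of them is closer than $\sqrt N/2$ to $G(\mathbf t')$. The increment variance is therefore at least $N\,\mathsf d(\mathbf t,\mathbf t')/4$, where

$$\mathsf d(\mathbf t,\mathbf t')=\min_u\frac1n\#\{i:\ t_i-t_i'\ne u\}.$$

Fix $\delta>0$. Let $\mathcal T_\delta$ be a maximal $\delta$-separated subset of $\mathcal T$ for $\mathsf d$, chosen as a function of the $\epsilon_i'$. On the event above, Sudakov's minoration bounds the conditional expected maximum below by $c\sqrt{N\delta\log|\mathcal T_\delta|}$. Off that event the conditional expected maximum is nonnegative. By (12), $n^{-1}\log|\mathcal T_\delta|\to0$ in probability.

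*Step 3: conclusion.* Let $\zeta_i=\int(\Pi y_i)\,e_\omega$. These variables are independent, uniformly sub-Gaussian, and independent of the $\epsilon_i'$. They are centered, because the true shifts are uniform and $\omega\neq0$. We have $|\int\hat I\,e_\omega|=f(\hat{\mathbf t})$, where

$$f(\mathbf t)=\Big|\frac1n\sum_ie_\omega(-t_i)\,\zeta_i\Big| .$$

A union bound given the $\epsilon_i'$ shows that $\max_{\mathcal T_\delta}f\to0$ in probability. The function $f$ is unchanged by a common shift of all the $t_i$, so by Cauchy–Schwarz

$$|f(\mathbf t)-f(\mathbf t')|\le2\Big(\mathsf d(\mathbf t,\mathbf t')\,\frac1n\sum_i|\zeta_i|^2\Big)^{1/2}.$$

Every point of $\mathcal T$ is within $\delta$ of $\mathcal T_\delta$. Hence $f(\hat{\mathbf t})\le C\sqrt\delta$ with probability tending to one. Since $\delta$ is arbitrary, the theorem follows. □
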